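# Split Teachers: The Critical Global Updating Frequency of Semi-supervised Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised split federated learning alternates $K_s$ supervised steps on a server with $K_u$ steps in which clients imitate an exponential moving average (EMA) teacher. The teacher is split along with the student, and its two halves follow different update rules. We ask whether this split can by itself destabilize training, and how many supervised steps prevent that. For least squares with a squared consistency loss, we answer exactly. There is an explicit index $\rho$, depending only on $K_s$, $K_u$, the EMA decay and the treatment of the teacher's top half. If $\rho<1$, training converges geometrically for every split, every number of clients and arbitrarily non-IID data. If $\rho>1$, it diverges exponentially on an instance with one client and two weights. With decay $0.99$ and $K_u=50$, the least safe $K_s$ is $2$ when the top teacher is frozen during client training, and $17$ when it is updated and retained. Updating both halves and then rolling both back is safe at every frequency.

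## I. Introduction

Split Federated Learning (SFL) [2] places the bottom layers of a model on clients and the top layers on a parameter server (PS). SemiSFL, proposed by Xu *et al.* [1], extends SFL to clients without labels. Each round has $K_s$ supervised steps on the PS, followed by $K_u$ cross-entity steps in which an EMA teacher [3] supplies the targets. The number $K_s$ is called the *global updating frequency*. SemiSFL lowers it during training until it reaches a heuristic floor $K_{\min}$.

In this design the teacher is also cut in two. Its bottom half follows the student on each client and is discarded when the round ends. Its top half stays on the PS. The two halves therefore average different histories of the student.

Existing analyses do not capture this effect. The bound in [1] treats the unsupervised loss as a fixed function with bounded gradients, so the teacher does not appear in it. The analyses of Mean Teacher in [7], [8] apply one averaging rule to all coordinates. Bae *et al.* [6] observe that federated self-training can diverge when server updates are rare, but their evidence is empirical and their model is not split.

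We therefore ask: *what is the smallest global updating frequency at which a split teacher is stable on all data?* Our contributions are as follows.

- We determine this frequency for quadratic losses, at every EMA decay and every $K_u$. The convergence theorem and the counterexample meet at the same threshold.
- We derive its scaling laws. With frequencies measured in EMA time constants, a frozen top teacher has a threshold that grows first quadratically in $K_u$ and then as a square root. For a retained top teacher it grows as a $2/3$ power and then saturates.
- We show that a rollback on the PS removes the instability without extra communication. We also extend the convergence result locally to smooth nonlinear networks.

## II. Background and Motivation

### A. Semi-supervised SFL with a Split Teacher

Write the student as $w=(w_c,w_s)$ and the teacher as $v=(v_c,v_s)$, where $c$ marks the bottom model and $s$ the top model. An EMA step is $v\leftarrow\gamma v+\varepsilon w$, with $\gamma\in(0,1)$ and $\varepsilon=1-\gamma$.

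During cross-entity training, each client applies this step to its own copy of $v_c$. These copies are never uploaded. We consider three protocols for $v_s$ in this phase.

- **Freeze:** $v_s$ does not move.
- **Keep:** $v_s$ takes an EMA step in every iteration, and the result is retained.
- **Reset:** $v_s$ takes an EMA step in every iteration, and is restored to its earlier value when the phase ends.

The update equations displayed in [1] correspond to Freeze. The pseudocode there also gives the top teacher an iteration index, so Keep is a second reasonable reading. Reset is the split analogue of the local teacher adaptation in FedSwitch [5].

### B. Motivation for a Stability Analysis

Each student update descends a convex loss, and each teacher update is an average. Their composition can nevertheless diverge.

Take a linear model with one bottom weight and one top weight. Use Keep with $K_s=K_u=1$, $\gamma=0.99$, half squared errors and learning rate $1$. The PS holds the input $a=(0.8,-0.6)$ with label $0$. One client holds the unlabeled input $(1,-1)/\sqrt2$. Put $\lambda=1.00485$ and start from
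$$w=\frac{(0.12,\,0.16)}{\lambda-1},\qquad w-v=(8,6).$$

The client step subtracts $(1,-1)$ from $w$. The top teacher then moves by $0.07$, which leaves $w-v=(7,6.93)$. The supervised step adds $1.4a=(1.12,-0.84)$ to $w$, so the student is now $\lambda$ times its initial value. After the EMA step,
$$w-v=0.99\,(8.12,6.09)=\lambda\,(8,6).$$
Thus every round multiplies both models by $\lambda>1$.

## III. System Model

We study full-batch gradient descent with a constant learning rate $\eta$ and $N$ clients, all of which participate in every round.

**Assumption 1** (Quadratic Losses). For symmetric matrices $A,B_1,\dots,B_N$,
$$f_s(w)=f_s^*+\tfrac1{2\eta}(w-w^*)^\top A(w-w^*),\qquad f_{u,i}(w,v)=\tfrac1{2\eta}(w-v)^\top B_i(w-v).$$

**Assumption 2** (Convexity and Step Size). $0\preceq A\preceq I$, and $0\preceq B_i\preceq I$ for all $i$.

Assumption 1 holds for models that are linear in their weights, with squared error against labels and against teacher outputs. Assumption 2 is the usual condition $\eta\le1/L$ for convex $L$-smooth losses. The matrices may be singular and need not be related to one another.

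We translate so that $w^*=0$, and call $\ell=w-v$ the *lag*. Let $\Pi$ be the projection onto the bottom coordinates. Define
$$\Gamma=\gamma^{K_s},\qquad \sigma=\frac1{K_s}\sum_{k=1}^{K_s}\gamma^k .$$
Convexity gives $\gamma^k\le1-\frac{k}{K_s}(1-\Gamma)$, and hence
$$\Gamma\le\sigma<\tfrac12(1+\Gamma).\tag{1}$$

A round consists of four processes.

**(1) Supervised Training.** The PS repeats $w\leftarrow w-Aw$, followed by an EMA step, $K_s$ times. One iteration sends $\ell$ to $\gamma(\ell-Aw)$. With $R=I-A$, the whole phase is
$$(w,\ell)\mapsto\big(Pw,\ \Gamma\ell-W(I-P)w\big),$$
$$P=R^{K_s},\qquad W=\Big(\sum_{k=1}^{K_s}\gamma^{K_s-k+1}R^{k-1}\Big)\Big(\sum_{k=1}^{K_s}R^{k-1}\Big)^{-1}.$$
Each eigenvalue of $W$ is an average of the increasing sequence $\gamma^{K_s},\dots,\gamma$ with nonincreasing weights. By Chebyshev's sum inequality, $\Gamma I\preceq W\preceq\sigma I$.

**(2) Bottom Model Broadcast.** Let $\mathcal X$ be the space of tuples $x=(x_{c,1},\dots,x_{c,N},x_s)$. Write $x_i=(x_{c,i},x_s)$ and $\|x\|^2=\frac1N\sum_i\|x_i\|^2$. Broadcasting is an isometry $J$ into $\mathcal X$, and its adjoint $J^*$ averages the bottom models. We also write $\Pi$ for the bottom projection on $\mathcal X$.

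**(3) Cross-entity Training.** In each of $K_u$ iterations, every student bottom model follows its client's gradient. The shared student top model follows the average gradient. On $\mathcal X$, this step is $w\leftarrow w-B\ell$, where
$$\langle x,Bx'\rangle=\tfrac1N\sum_i x_i^\top B_ix_i',\qquad 0\preceq B\preceq I.$$
The teacher then takes its EMA step. Put $S=I-B$. One iteration multiplies the lag by $(I-\varepsilon\Pi)S$ under Freeze, and by $\gamma S$ otherwise.

**(4) Aggregation.** The student bottom models are averaged, and the clients' teacher copies are discarded. In total, the student has moved by $-C\ell$ and the teacher by $(I-\Pi)E\ell$. Here $C=J^*\hat CJ$ and $E=J^*\hat EJ$, with sums over $0\le k<K_u$ in the following table.

| Protocol | $\hat C$ | $\hat E$ |
|---|---|---|
| Freeze | $B\sum_k((I-\varepsilon\Pi)S)^k$ | $0$ |
| Keep | $B\sum_k(\gamma S)^k$ | $\varepsilon S\sum_k(\gamma S)^k$ |
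| Reset | $B\sum_k(\gamma S)^k$ | $0$ |

The new lag is $Q\ell$, where $Q=I-C-(I-\Pi)E$. Let $w^h,v^h$ be the models after the $h$-th supervised phase. Successive states are related by
$$M(w,\ell)=\big(P(w-C\ell),\ \Gamma Q\ell-W(I-P)(w-C\ell)\big).\tag{2}$$

## IV. The Critical Frequency

### A. Convergence Analysis

Define the *tilt* $\tau\ge0$ of a protocol by
$$\tau^2=\begin{cases}\displaystyle\max_{0<x\le\varepsilon}\ \frac{\varepsilon-x}{x}\Big(1-(1-x)^{K_u-1}\Big)^2&\text{(Freeze)},\\[3mm]\displaystyle\frac{\Gamma^2(1-\gamma^{K_u})^2}{4(1-\Gamma)(1-\Gamma\gamma^{K_u})}&\text{(Keep)},\\[3mm]0&\text{(Reset)}.\end{cases}$$
Put $\kappa=\sqrt{1+\tau^2}$. The *stability index* is
$$\boxed{\ \rho=\frac{\sigma\,(1+\kappa)}2\ }$$

**Theorem 1.** *Fix $\gamma\in(0,1)$, integers $K_s,K_u\ge1$ and a protocol. Consider all instances satisfying Assumptions 1 and 2.*

*(a) If $\rho<1$, then on every instance and from every initialization, $w^h$ and $v^h$ converge geometrically to a common minimizer of $f_s$.*

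*(b) If $\rho=1$, then $M$ has spectral radius at most $1$ on every instance.*

*(c) If $\rho>1$, there are $\lambda>1$ and an instance with one client, one bottom weight, one top weight and $A\succ0$ with the following property. For every initialization $v^0=w^0$ outside one line, there is $c>0$ such that*
$$\max\{f_s(w^h),f_s(v^h)\}-f_s^*\ge c\lambda^{2h}\quad\text{for all }h.$$

The proof is given in Appendix A. The condition $\rho<1$ has two equivalent forms:
$$\tau^2<\frac{4(1-\sigma)}{\sigma^2}\qquad\Longleftrightarrow\qquad\arctan\tau+\arcsin\frac{\sigma}{2-\sigma}<\frac\pi2.\tag{3}$$
The first angle measures how far the split teacher can turn the lag. The second measures how far supervised training can turn the clients' correction. Divergence becomes possible once they add up to more than a right angle.

Since a single client attains the threshold, non-IID data do not change it. Under Reset we have $\rho=\sigma<1$, so every frequency is safe.

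**Corollary 1** (Nonlinear Networks). *Let $f_s$ and $f_{u,i}$ be twice continuously differentiable. Suppose that $\nabla f_s(w^*)=0$, and that $f_{u,i}(\cdot,v)$ is minimized at $v$ for all $v$ near $w^*$. Suppose also that $0\prec\eta\nabla^2f_s(w^*)\preceq I$ and $\eta\nabla^2_{ww}f_{u,i}(w^*,w^*)\preceq I$. If $\rho<1$, training converges geometrically to $(w^*,w^*)$ from all sufficiently close initializations.*

*Proof.* Differentiating $\nabla_wf_{u,i}(v,v)=0$ gives $\nabla^2_{wv}f_{u,i}=-\nabla^2_{ww}f_{u,i}$ on the diagonal. The Jacobian of a round is therefore (2), with $A\succ0$. By Theorem 1(a), its spectral radius is below $1$. ∎

The condition on $f_{u,i}$ holds for squared output distance, soft-label cross-entropy and cosine alignment, provided both models see the same input.

### B. Global Updating Frequency Adaptation

As $K_s$ grows, $\sigma$ decreases strictly to $0$ and $\tau$ does not increase. So $\rho$ decreases strictly to $0$, and we may define
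$$K^*=\min\{K_s\ge1:\rho<1\}.$$
The adaptation rule of [1] only lowers $K_s$, so its frequency is eventually constant. By Theorem 1(a), any floor $K_{\min}\ge K^*$ guarantees convergence in our model, whenever the reductions occur. Computing $K^*$ requires no information about the data.

**Theorem 2.** *Use Freeze or Keep, and let $\gamma\to1$ with $\varepsilon K_u\to k_u\in(0,\infty)$.*

*(a) $\varepsilon K^*$ converges to a positive limit $k^*(k_u)$, with the following behavior.*

| Protocol | $k_u\to0$ | $k_u\to\infty$ |
|---|---|---|
| Freeze | $k^*\sim k_u^2/8$ | $k^*\sim c_1\sqrt{k_u}$, where $c_1\approx0.319$ |
| Keep | $k^*\sim k_u^{2/3}/2$ | $k^*\to c_2\approx0.265$ |

*(b) Fix $\zeta\in(0,1]$, and let $\varepsilon K_s\to k_s\in(0,k^*)$. For $\gamma$ close enough to $1$, there is an exponentially divergent instance with $A,B_i\preceq\zeta I$.*

The proof is given in Appendix B. Part (b) shows that, in this limit, shrinking the learning rate by any fixed factor leaves the threshold unchanged.

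## V. Numerical Evaluation

We evaluate (3) at the decay $\gamma=0.99$ used in [1] and the value $K_u=50$ from its pilot study. These numbers come from the formulas; we ran no training experiments.

| Protocol | $K_s$ | $\tau^2$ | $4(1-\sigma)/\sigma^2$ | Outcome |
|---|---|---|---|---|
| Freeze | 1 | 0.048 | 0.041 | can diverge |
| Freeze | **2** | 0.048 | 0.062 | always converges |
| Keep | 16 | 0.393 | 0.383 | can diverge |
| Keep | **17** | 0.360 | 0.408 | always converges |
| Reset | **1** | 0 | 0.041 | always converges |

Updating the top teacher may look like the natural repair for Freeze. At these parameters it raises $K^*$ from $2$ to $17$, unless the update is also rolled back.

The floor in [1] is $K_{\min}=\lfloor8K_u|\mathcal D_l|/|\mathcal D|\rfloor$, where $|\mathcal D_l|/|\mathcal D|$ is the labeled fraction. With 50,000 samples and $K_u=50$, it equals $32$ for 4,000 labels and $2$ for 250 labels. In our model, the first value is safe under all three protocols. The second is just safe under Freeze and unsafe under Keep.

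These are worst-case statements about the teacher–student loop. We do not cover hard pseudo-labels, unequal augmentations, the contrastive term of clustering regularization, momentum or sampling noise. In particular, we do not claim that the experiments in [1] are unstable.

## VI. Related Work

### A. Semi-supervised and Split Federated Learning

Diao *et al.* [4] introduced alternate server and client training. Zhao *et al.* [5] adapt a whole teacher on each client and then discard it. Bae *et al.* [6] find experimentally that an online teacher needs frequent server training, which they attribute to pseudo-label drift. The instability studied here has a different cause, since it disappears when both halves of the teacher follow the same rule. The convergence bounds for SFL in [1], [9] concern fixed objectives and contain no teacher feedback.

### B. Moving-average Teachers

Ghosh and Thiery [7] derive a fluid limit for Mean Teacher [3] and identify its rest points. Klochkov [8] shows that it tracks a damped natural gradient method over a bounded horizon. In reinforcement learning, [10], [11] give conditions under which target networks stabilize temporal-difference methods. These works update all target coordinates on one schedule. We know of no earlier stability threshold for a teacher whose parts follow different schedules.

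### C. Feedback Stability and Operator Angles

Separating two parts of a feedback loop by a frequency-dependent quadratic inequality is a standard method in robust control [12]. It was applied to optimization algorithms in [13]. The maximal turning angle of a positive matrix, and its use for matrix products, go back to Wielandt [14] and Gustafson [15]. Our dilation argument is in the spirit of Halmos [16]. The extremal map for Freeze is an oblique projection, whose numerical range and Davis–Wielandt shell are known [17]. The new step is Lemma 2, which shows that the whole cross-entity phase obeys the relevant inequalities of one such projection, with no loss in the constant.

## VII. Conclusion

Splitting an EMA teacher can make convex semi-supervised training diverge. For quadratic losses, we found the exact global updating frequency that prevents this. It depends on the EMA decay, the length of the client phase and the handling of the top teacher, and it is valid for all data. Treating the two halves alike, including at the end of a round, removes the restriction.

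## Appendix

We complexify all spaces. Inner products are conjugate-linear in the first argument. Lemmas 1–3 are stated and proved in Appendix C.

### A. Proof of Theorem 1

For (a) and (b), assume that $\rho\le1\le|\lambda|$, with at least one inequality strict. By Lemma 1, it suffices to show that
$$\lambda\ell=\Gamma Q\ell+\Omega C\ell,\qquad\big\|\Omega-\tfrac\sigma2I\big\|\le\tfrac\sigma2,\tag{4}$$
forces $\ell=0$.

**Parts (a) and (b) for Freeze and Reset.** Put $u=Q\ell$ and $r=C\ell$, so that $\ell=u+r$. Then (4) becomes
$$(\lambda-\Gamma)u+(\lambda-\tfrac\sigma2)r=(\Omega-\tfrac\sigma2)r.$$
Set
$$g=\frac{\lambda-\sigma/2}{\lambda-\Gamma},\qquad b_0=\frac{|\lambda|^2-\sigma\operatorname{Re}\lambda}{|\lambda-\Gamma|^2}.$$
Since $|g|^2-b_0=\sigma^2/(4|\lambda-\Gamma|^2)$, taking norms gives
$$\|u+gr\|^2\le(|g|^2-b_0)\|r\|^2.\tag{5}$$

We check the three hypotheses of Lemma 2.

- By (1), $(2b_0-1)|\lambda-\Gamma|^2=|\lambda|^2-2(\sigma-\Gamma)\operatorname{Re}\lambda-\Gamma^2\ge\Gamma-\Gamma^2>0$. So $b_0>\frac12$.
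- Expanding gives $2\operatorname{Re}g-1-b_0=\Gamma(\sigma-\Gamma)/|\lambda-\Gamma|^2\ge0$.
- The inequality $\tau^2|g|^2<\kappa^2b_0$ is equivalent to $\kappa\sigma<|2\lambda-\sigma|$. It holds because $\kappa\sigma\le2-\sigma\le|2\lambda-\sigma|$, with one inequality strict.

The hypotheses therefore hold for some $b<b_0$. Lemma 2 gives $\|u+gr\|^2\ge(|g|^2-b)\|r\|^2$. Together with (5), this forces $r=0$ and then $u=0$.

**Parts (a) and (b) for Keep.** Rewrite (4) as
$$(\lambda-\Gamma)\ell+\tfrac\Gamma2E\ell+(\Gamma-\tfrac\sigma2)C\ell=\Gamma(\Pi-\tfrac12)E\ell+(\Omega-\tfrac\sigma2)C\ell.$$
For every $t\in(0,1)$, the Cauchy–Schwarz inequality gives
$$\big\|(\lambda-\Gamma)\ell+\tfrac\Gamma2E\ell+(\Gamma-\tfrac\sigma2)C\ell\big\|^2\le\frac{\Gamma^2\|E\ell\|^2}{4t}+\frac{\sigma^2\|C\ell\|^2}{4(1-t)}.\tag{6}$$
Let $z_1,z_2$ be the components of $\hat EJ\ell$ and $\hat CJ\ell$ orthogonal to the range of $J$. Since $|\Gamma-\sigma/2|\le\sigma/2$,
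$$\big\|\tfrac\Gamma2z_1+(\Gamma-\tfrac\sigma2)z_2\big\|^2\le\frac{\Gamma^2\|z_1\|^2}{4t}+\frac{\sigma^2\|z_2\|^2}{4(1-t)}.$$
Adding the two inequalities shows that (6) also holds with $(J\ell,\hat E,\hat C)$ in place of $(\ell,E,C)$.

The operators $\hat E,\hat C$ are polynomials in $S$, and $\hat E+\hat C=I-(\gamma S)^{K_u}$. Their joint eigenvalues $(x,c)$ lie in the polygon
$$0\le x\le\bar x:=1-\gamma^{K_u},\qquad c\ge0,\qquad x+c\le1.$$
Suppose $\ell\ne0$. Then the lifted inequality holds on at least one joint eigenvector. For its eigenvalues, the triangle inequality gives
$$|\lambda|\le\Phi_t(x,c):=\Gamma(1-x-c)+\frac{\Gamma x}2+\frac{\sigma c}2+\sqrt{\frac{\Gamma^2x^2}{4t}+\frac{\sigma^2c^2}{4(1-t)}}.\tag{7}$$
The function $\Phi_t$ is convex, so it suffices to bound it at the four vertices. Put
$$\theta=1-\Gamma,\quad\alpha=1-\tfrac\Gamma2,\quad\alpha'=1-\tfrac\sigma2,\quad t_0=\frac{1-\sigma}{\alpha'^2},\quad Y=\frac\Gamma{2\sqrt{t_0}},\quad\beta=\frac{1-\bar x}{\bar x}.$$
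The inequality $\Phi_{t_0}\le1$ reads
$$\sqrt{Y^2x^2+\alpha'^2c^2}\le\theta(1-x-c)+\alpha x+\alpha'c.$$

- At $(0,0)$ it is strict, and at $(0,1)$ it is an equality.
- At $(\bar x,0)$ it says $Y\le\alpha+\theta\beta$. This means $\sqrt{t_0}\ge\Gamma\bar x/(2\theta+\Gamma\bar x)=\tau/\kappa$. Since $1-t_0=\sigma^2/(2-\sigma)^2$, it is equivalent to $\rho\le1$, and it is strict when $\rho<1$.
- At $(\bar x,1-\bar x)$, strict inequality means $Y^2-\alpha^2<2\alpha\alpha'\beta$. The previous vertex gives $Y-\alpha\le\theta\beta$, so it is enough that $\theta(Y+\alpha)<2\alpha\alpha'$. This follows from (1):
$$\theta Y\le\Gamma\sqrt{\theta/2}<\tfrac12\le(1-\tfrac\Gamma2)\tfrac{1+\Gamma}2\le\alpha(2\alpha'-\theta).$$

Hence $|\lambda|\le1$. If $\rho<1$, taking $t$ slightly below $t_0$ makes all four vertex inequalities strict, so $|\lambda|<1$. In either case we contradict the assumption on $\rho$ and $\lambda$.

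**Part (c).** The protocol must be Freeze or Keep. We use an elementary fact: a positive definite $2\times2$ matrix with eigenvalues $\mu_1,\mu_2$ turns vectors through signed angles that fill $[-\vartheta,\vartheta]$, where
$$\sin\vartheta=\frac{|\mu_1-\mu_2|}{\mu_1+\mu_2}.\tag{8}$$
The endpoints are attained at $(\sqrt{\mu_2},\pm\sqrt{\mu_1})$ in an eigenbasis.

Take $N=1$, $\Pi=\operatorname{diag}(1,0)$ and $B=e_2e_2^\top$, for an orthonormal basis $e_1,e_2$ of $\mathbb R^2$ chosen below. Then $Ce_2=e_2$ and $Qe_2=0$. We now find $y_0\in\ker C$ such that the line through $d_\lambda=(\lambda-\Gamma Q)y_0$ makes the angle $\arcsin(1/\kappa)$ with $e_2$ when $\lambda=1$.

- *Freeze.* Let $p$ be a maximizer in the definition of $\tau$, and choose $e_1$ with $\varepsilon\|\Pi e_1\|^2=p$. Then $|\langle e_2,\varepsilon\Pi e_1\rangle|=\sqrt{p(\varepsilon-p)}$. Summing the geometric series in $\hat C$ gives $Qe_1=e_1\pm\tau e_2$. Take $y_0=Qe_1$, so that $d_\lambda=(\lambda-\Gamma)y_0$.
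- *Keep.* Take $y_0=e_1$. Then $d_1=(\theta I+\Gamma\bar x(I-\Pi))e_1$. By (8), we can choose $e_1$ so that this matrix turns it through $\arcsin(\tau/\kappa)$.

For $\lambda>1$, let $\Omega_\lambda=\lambda W(I-P)(\lambda-P)^{-1}$. Write $W(a)$ and $\omega_\lambda(a)$ for the eigenvalues of $W$ and $\Omega_\lambda$ at an eigenvalue $a$ of $A$. From their definitions,
$$\lim_{a\downarrow0}W(a)=\sigma,\qquad\lim_{\lambda\downarrow1}\omega_\lambda(a)=W(a)\ \ (a>0),\qquad\lim_{a\downarrow0}\omega_\lambda(a)=0\ \ (\lambda>1).$$
The condition $\rho>1$ says that $\sigma/(2-\sigma)>1/\kappa$. We may therefore choose first $a_2>0$, then $\lambda>1$, and then $a_1>0$, so that
$$\frac{\omega_\lambda(a_2)-\omega_\lambda(a_1)}{2\lambda-\omega_\lambda(a_1)-\omega_\lambda(a_2)}>\sin\angle(d_\lambda,e_2).$$
Give $A$ the eigenvalues $a_1,a_2\in(0,1)$. By (8), its eigenbasis can be rotated so that $(\lambda-\Omega_\lambda)e_2=-t\,d_\lambda$ for some real $t$.

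The nonzero vector $\ell=ty_0+e_2$ then solves $\lambda\ell=\Gamma Q\ell+\Omega_\lambda C\ell$. Together with $w=-(\lambda-P)^{-1}PC\ell$, it is an eigenvector of $M$ with eigenvalue $\lambda$.

Let $(\xi_w,\xi_\ell)$ be a real left eigenvector for $\lambda$. If $\xi_w=0$, then (2) gives $\xi_\ell^\top W(I-P)=0$. Since $A\succ0$, this would force $\xi_\ell=0$. So $\xi_w\ne0$.

When $v^0=w^0$, the $h$-th state is $M^h(w^0,0)$. Its pairing with the left eigenvector is $\lambda^h\xi_w^\top w^0$, which is nonzero for $w^0$ outside a line. Strong convexity of $f_s$ completes the proof. ∎

### B. Proof of Theorem 2

**Part (a).** If $\varepsilon K_s\to k>0$, then $\sigma\to(1-e^{-k})/k$. The limits of $\tau^2$ under Freeze and Keep are, respectively,
$$\max_{0<p\le1}\frac{1-p}p(1-e^{-k_up})^2\qquad\text{and}\qquad\frac{e^{-2k}(1-e^{-k_u})^2}{4(1-e^{-k})(1-e^{-k-k_u})}.$$
For Freeze, we used that $\varepsilon\sum_{j<K_u-1}(1-\varepsilon p)^j\to\int_0^{k_u}e^{-pt}dt$ uniformly in $p\in[0,1]$.

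The limiting index is continuous and strictly decreasing in $k$. It exceeds $1$ near $k=0$ and tends to $0$ at infinity. So it equals $1$ at a unique $k^*$, and monotonicity gives $\varepsilon K^*\to k^*$.

The limit of $4(1-\sigma)/\sigma^2$ is asymptotic to $2k$ as $k\to0$, and to $4k^2$ as $k\to\infty$.

Under Freeze, $\tau^2\sim k_u^2/4$ as $k_u\to0$. As $k_u\to\infty$, the substitution $x=k_up$ gives $\tau^2/k_u\to\max_{x>0}(1-e^{-x})^2/x$. This proves the first row, with $c_1=\frac12\max_{x>0}(1-e^{-x})/\sqrt x$.

Under Keep, $k^*\to0$ as $k_u\to0$, because $\tau\to0$ at each fixed $k$. The threshold equation then gives $8(k^*)^2(k^*+k_u)\sim k_u^2$. Hence $k^*/k_u\to\infty$ and $k^*\sim k_u^{2/3}/2$. As $k_u\to\infty$, $k^*$ tends to the unique positive root $c_2$ of
$$\Big(\frac{e^{-k}}{2-e^{-k}}\Big)^2+\Big(\frac{1-e^{-k}}{2k-1+e^{-k}}\Big)^2=1.$$

**Part (b).** Take $N=1$, $B=\zeta e_2e_2^\top$ and $A=A_0/K_s$. Then $P\to e^{-A_0}$ and $W\to W_0(A_0)$, where
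$$W_0(a)=\frac{\int_0^1e^{-k_s(1-t)-at}\,dt}{\int_0^1e^{-at}\,dt},\qquad W_0(0)=\frac{1-e^{-k_s}}{k_s}.$$
Under Keep, $C\to e_2e_2^\top$ and $E\to(1-e^{-k_u})e_1e_1^\top$.

Under Freeze, choose $e_1$ so that $p=\|\Pi e_1\|^2$ attains the limiting maximum in part (a). The matrix $T=(I-\varepsilon\Pi)S$ has simple eigenvalues $1-\varepsilon p+O(\varepsilon^2)$ and $1-\zeta+O(\varepsilon)$. Its spectral projections tend to $e_1e_1^\top$ and $e_2e_2^\top$. With $\tau$ now denoting the limiting tilt,
$$Q=T^{K_u}+\varepsilon\Pi S\sum_{j<K_u}T^j\ \longrightarrow\ \Big(e^{-k_up}e_1+\frac{1-e^{-k_up}}p\,\Pi e_1\Big)e_1^\top=(e_1\pm\tau e_2)e_1^\top.$$

In both protocols, the limiting matrices have the properties used in the proof of Theorem 1(c), and the limiting index exceeds $1$. That construction gives $A_0\succ0$ for which the limit of $M$ has an eigenvalue greater than $1$. By continuity, $M$ has spectral radius greater than $1$ for small $\varepsilon$. Finally, $A_0/K_s\preceq\zeta I$ for small $\varepsilon$. ∎

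### C. Key Lemmas

**Lemma 1.** *If (4) forces $\ell=0$ whenever $|\lambda|>1$, then $M$ has spectral radius at most $1$. If it does so whenever $|\lambda|\ge1$, then every orbit of $M$ converges geometrically to a point $(w,0)$ with $Aw=0$.*

*Proof.* Let $M(w,\ell)=\lambda(w,\ell)$, with $|\lambda|\ge1$ and $\lambda\ne1$. The first component gives $(\lambda-P)(w-C\ell)=-\lambda C\ell$. The second then gives the equation in (4), with $\Omega=\lambda W(I-P)(\lambda-P)^{-1}$.

This matrix is normal. Each nonzero eigenvalue $\omega$ comes from an eigenvalue $\mu\in[0,1)$ of $P$ and an eigenvalue $\mu'\in[\Gamma,\sigma]$ of $W$. It satisfies
$$\operatorname{Re}\frac1\omega=\frac{1-\mu\operatorname{Re}(1/\lambda)}{\mu'(1-\mu)}\ge\frac1\sigma,$$
which is equivalent to $|\omega-\sigma/2|\le\sigma/2$. So (4) applies and gives $\ell=0$, and then $w=0$.

It remains to treat $\lambda=1$ under the second hypothesis. Suppose $M(w,\ell)=(w+w_0,\ell)$ with $w_0\in\ker A$. Then $(I-P)(w-C\ell)=-C\ell-w_0$. The left side lies in the range of $A$. It therefore equals $-\Pi_AC\ell$, where $\Pi_A$ projects orthogonally onto that range.

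Thus (4) holds with $\lambda=1$ and $\Omega=W\Pi_A$. This gives $\ell=0$, and then $w_0=0$ and $Aw=0$. The case $w_0=0$ identifies the fixed space of $M$. The general case excludes a nontrivial Jordan block at $1$. ∎

**Lemma 2.** *Use Freeze or Reset. Let $g\in\mathbb C$ and $b\in\mathbb R$ satisfy*
$$b\ge\tfrac12,\qquad1+b\le2\operatorname{Re}g,\qquad\tau^2|g|^2\le\kappa^2b.$$
*Define*
$$q(u,r)=\|u+gr\|^2-(|g|^2-b)\|r\|^2=\|u\|^2+b\|r\|^2+2\operatorname{Re}\big(g\langle u,r\rangle\big).$$
*Then $q(Qy,Cy)\ge0$ for every $y$.*

*Proof.* **Step 1: two properties of $q$.** Minimizing over $r$ gives $q(u,r)\ge-(|g|^2/b-1)\|u\|^2$. By the third hypothesis,
$$\tau^2q(u,r)\ge-\|u\|^2.\tag{9}$$
Next, let $V$ be an isometry, and suppose that $\tilde u+\tilde r=V(u+r)$ and $V^*\tilde u=u$. Then $\tilde u=Vu+z$ and $\tilde r=Vr-z$ for some $z$ orthogonal to the range of $V$. By the second hypothesis,
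$$q(\tilde u,\tilde r)=q(u,r)+(1+b-2\operatorname{Re}g)\|z\|^2\le q(u,r).\tag{10}$$
Taking $V=J$ reduces the lemma to the operators $\hat C$ and $\hat Q=I-\hat C$ on $\mathcal X$. For $y\in\mathcal X$, it is then enough to find an isometry $V$ and a vector $\tilde u$ with
$$V^*\tilde u=\hat Qy,\qquad q(\tilde u,Vy-\tilde u)\ge0.$$

**Step 2: Reset, and Freeze with $K_u\le2$.** Under Reset, or when $K_u=1$, the operator $\hat Q$ is Hermitian and $0\preceq\hat Q\preceq I$. Take $Vy=(\hat Q^{1/2}y,\hat C^{1/2}y)$ and $\tilde u=(\hat Q^{1/2}y,0)$. The two arguments of $q$ are orthogonal, so $q\ge0$.

Under Freeze with $K_u=2$, we have $\tau=\varepsilon/2$ and $\hat Q=S^2+\varepsilon B\Pi S$. Put $F=(BS)^{1/2}$ and take
$$Vy=\big(Sy,\ By,\ \sqrt\tau Fy,\ \sqrt{2-\tau}\,Fy\big),\qquad\tilde u=\big(Sy,\ \tau(2\Pi-I)Sy,\ \sqrt\tau Fy,\ 0\big).$$
The map $V$ is an isometry because $(S+B)^2=I$. The first block contributes $\|Sy\|^2$ to $q$. The second contributes at least $-\|Sy\|^2$, by (9). The last two contributions are nonnegative.

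**Step 3: a dilation for Freeze with $n=K_u-1\ge2$.** We treat any Hermitian $B$ with $0\preceq B\preceq I$. By continuity, we may assume $B\succ0$. Define
$$G=\varepsilon S^{1/2}\Pi S^{1/2},\qquad H=B+G,\qquad\psi(x)=\Big(\sum_{k=0}^{n-1}(1-x)^k\Big)^{-1}.$$
Then $I-H=S^{1/2}(I-\varepsilon\Pi)S^{1/2}$, so $0\prec H\preceq I$.

The vector $\hat Qy$ is the final student minus the initial teacher. In terms of the lags $\ell_k=((I-\varepsilon\Pi)S)^ky$, it equals $S\ell_n+\varepsilon\Pi\sum_{k<n}S\ell_k$. Moreover, $S\ell_k=S^{1/2}(I-H)^kS^{1/2}y$. Put
$$y_1=S^{1/2}y,\qquad z=\psi(H)^{-1}y_1,\qquad a=\varepsilon\Pi S^{1/2}z.$$
Then $\hat Qy=S^{1/2}(I-H)^ny_1+a$.

Let $Vy=(S^{1/2}y,B^{1/2}y)$, write $Va=(a_1,a_2)$, and take
$$\tilde u=(u_1,a_2),\qquad u_1=(I-H)^ny_1+a_1.$$
This satisfies $V^*\tilde u=\hat Qy$. We have $a_1=Gz$, and the first block of $Vy-\tilde u$ is $r_1=Hz-a_1$. Since $0\preceq G\preceq H$,
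$$m:=\langle a_1,H^{-1}r_1\rangle=\langle z,(G-GH^{-1}G)z\rangle\ge0.$$
Also $\|a_1\|^2+\|a_2\|^2=\|a\|^2=\varepsilon\langle a_1,z\rangle$. Substituting $z=H^{-1}(a_1+r_1)$ gives
$$\|a_2\|^2=\langle a_1,(\varepsilon H^{-1}-I)a_1\rangle+\varepsilon m.$$
Apply (9) to the second block. For every $\nu\in\mathbb C$ with $\operatorname{Re}\nu\ge\varepsilon/2$, we obtain
$$\tau^2q(\tilde u,Vy-\tilde u)\ge\tau^2q(u_1,r_1)-\langle a_1,(\varepsilon H^{-1}-I)a_1\rangle-2\operatorname{Re}\big(\nu\langle a_1,H^{-1}r_1\rangle\big).\tag{11}$$
Because $u_1=\psi(H)H^{-1}(a_1+r_1)-r_1$, the right side is a sum of $2\times2$ Hermitian forms in an eigenbasis of $H$. We will choose $\nu$ so that each form is nonnegative.

**Step 4: the multiplier.** By definition, $\tau^2=\max_{[0,\varepsilon]}x(\varepsilon-x)/\psi(x)^2$. Let $p\in(0,\varepsilon)$ be a maximizer, and write $\psi_0=\psi(p)$ and $\psi_0'=\psi'(p)$. Then
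$$\tau^2\psi_0^2=p(\varepsilon-p),\qquad2\tau^2\psi_0\psi_0'=\varepsilon-2p.\tag{12}$$
Fix an eigenvalue $x\in(0,1]$ of $H$. Abbreviate $\psi=\psi(x)$, and put
$$e=\frac\psi x-1,\qquad e_0=\frac{\psi_0}p-1,\qquad\delta=x-p,\qquad\Delta=\psi-\psi_0,$$
$$D=e_0\psi_0-e\psi,\qquad U=\tau^2\psi^2-x(\varepsilon-x).$$
By Lemma 3, $e\ge0$. The product $e\psi=(\psi-x)(\psi/x)$ has nonnegative, nonincreasing factors, so $\Delta D\ge0$. By (12) and Lemma 3,
$$U=\delta^2+\tau^2\Delta^2+2\tau^2\psi_0(\Delta-\psi_0'\delta)\ \ge\ \delta^2+\tau^2\Delta^2\ \ge\ \kappa^2\Delta^2.\tag{13}$$

Choose $\nu=\tau^2\psi_0(e_0+g)$. Since $\operatorname{Re}g\ge\frac34$ and $\psi_0'\ge\frac14$, (12) gives
$$\operatorname{Re}\nu\ge\varepsilon-p-\tfrac14\tau^2\psi_0=\tfrac\varepsilon2+\tau^2\psi_0(\psi_0'-\tfrac14)\ge\tfrac\varepsilon2.$$
If $\mathsf a,\mathsf r$ are the coordinates of $a_1,r_1$ at the eigenvalue $x$, the corresponding form in (11) is
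$$\frac U{x^2}|\mathsf a|^2+\frac{2\tau^2}x\operatorname{Re}\big[(g\Delta-D)\,\bar{\mathsf a}\,\mathsf r\big]+\tau^2(e^2+2e\operatorname{Re}g+b)|\mathsf r|^2.$$
Its diagonal entries are nonnegative. By the hypotheses on $g$, its determinant is at least $\tau^2Z(b)/x^2$, where
$$Z(b)=U(e+1)(e+b)-b\Delta^2-\tau^2(D-\Delta)(D-b\Delta).$$
This function is affine in $b$. Its slope is $U(e+1)-\kappa^2\Delta^2+\tau^2\Delta D$, which is nonnegative by (13). It remains to show that $Z(\frac12)\ge0$.

**Step 5: the scalar inequality.** The definitions and (12) give
$$\tau^2(D-\Delta)=\delta-\frac Ux,\qquad\tau^2(e+1)(e+\tfrac12)=\frac U{x^2}+\frac{\varepsilon-x}x-\frac{\tau^2\psi}{2x}.$$
After substitution, the terms in $U^2$ cancel and leave
$$\tau^2Z(\tfrac12)=\frac Ux\Big(x+\varepsilon-2p-\frac{\tau^2\psi_0}2\Big)-\delta^2-\frac{\tau^2}2\Delta(\Delta+\delta).$$
Using (12) and the identity in (13), we obtain
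$$2Z(\tfrac12)=4\psi_0(\Delta-\psi_0'\delta)+(4\psi_0'-1)\frac{\psi_0U}x-\Delta(\delta-\Delta).\tag{14}$$
The first two terms are nonnegative. The case $\delta=0$ is immediate, and three cases remain.

*Case $n=2$.* Here $\psi(x)=1/(2-x)$, so $\Delta-\psi_0'\delta=\psi_0\delta\Delta$ and $\psi_0\ge\frac12$. The first term of (14) is at least $\delta\Delta$, which is at least $\Delta(\delta-\Delta)$.

*Case $n\ge3$, $\delta<0$.* We have $\psi_0'\ge\frac13$ and $\psi_0\ge p>x$. By (13), the second term of (14) is at least $\delta^2/3$. On the other hand, $\Delta(\delta-\Delta)\le\delta^2/4$.

*Case $n\ge3$, $\delta>0$.* Write $\Delta=j\delta$, so that $\frac13\le\psi_0'\le j\le1$. Since $\delta\le x$ and $U\ge\delta^2$, the first two terms of (14) sum to at least
$$(4j-1)\frac{\psi_0\delta^2}x\ \ge\ \frac{j\psi_0\delta^2}x.$$
Also, $\delta-\Delta\le\delta$ and $\delta-\Delta=(\psi_0-p)-(\psi-x)\le\psi_0-p$. Therefore
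$$x(\delta-\Delta)=(p+\delta)(\delta-\Delta)\le p\delta+\delta(\psi_0-p)=\psi_0\delta.$$
This gives $\Delta(\delta-\Delta)\le j\psi_0\delta^2/x$.

In every case $Z(\frac12)\ge0$. So (11) is nonnegative, and (10) completes the proof. ∎

**Lemma 3.** *For $n\ge2$, the function $\psi(x)=x/(1-(1-x)^n)$, extended continuously to $x=0$, is convex on $[0,1]$. It satisfies $\psi(x)\ge x$ and $\frac{n-1}{2n}\le\psi'(x)\le1$, and $\psi(x)/x$ is nonincreasing.*

*Proof.* The bound $\psi(x)\ge x$ and the last claim follow from $\psi(x)/x=1/(1-(1-x)^n)$. With $t=1-x\in[0,1)$, differentiation gives
$$\psi''(x)=\frac{nt^{n-2}\big[(n-1)-(n+1)t+(n+1)t^n-(n-1)t^{n+1}\big]}{(1-t^n)^3}.$$
The bracket equals $(1-t)\sum_{k=1}^{n-1}(1-t^k)(1-t^{n-k})$, which is nonnegative. Finally, the formula $1/\psi=\sum_{k<n}t^k$ gives $\psi'(0)=\frac{n-1}{2n}$ and $\psi'(1)=1$. ∎
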